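\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\cf}{\mathrm{cf}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assn}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{The Residual--Counterfactual Gap from a Single Maximum:\\ Deletion, Screening, and Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Katende's residual--counterfactual gap theorem, which estimates how far the solution of a fitted partial differential equation (PDE) moves when one term is deleted. The original proof quotes Taylor's formula with a Banach-valued integral remainder. Ours evaluates one difference quotient at the maximum of one real function. It needs no integration, duality, mean value theorem, or completeness of the state space, and it gives the full statement with the same constant. The devices are classical, and the gain is a complete proof about as long as the original reduction to Taylor's formula. We also prove Katende's screening-to-pruning contract directly, without quoting a Lasso oracle inequality. This lowers the required coefficient margin from \(4\lambda\sqrt{s}/\kappa\) to \(3\lambda(1+\sqrt{s})/(4\kappa)\), where the factor \(3(1+\sqrt s)/4\) is optimal for every \(s\ge5\).
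\end{abstract}

\noindent\textbf{Keywords:} PDE discovery \(\cdot\) operator deletion \(\cdot\) sensitivity \(\cdot\) Lasso screening \(\cdot\) elementary proofs

\section{Introduction}

An equation learned from data is usually a linear combination of operators from a library. The importance of one term can be measured by its size in the equation, or by the change in the solution when it is removed. Katende~\cite{katende} builds a theory of operator relevance on the difference between these two measurements.

The leading result of that theory is the residual--counterfactual gap theorem~\cite[Theorem~3.2]{katende}, which we regard as its main theorem. Suppose that a fraction \(\rho\) of a term \(g_j\) is removed, and let \(L_u\) be the linearized operator. The theorem says that the solution moves a distance \(\rho\|L_u^{-1}g_j\|\), up to an error \(\rho^2M_j/2\), where \(M_j\) bounds the second derivative of the solution branch.

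The printed proof is short because the estimate is delegated to Taylor's formula in a Banach space. That citation carries the analytic work: the gap theorem itself contains the second-order Taylor inequality for real functions (Proposition~\ref{prop:taylor}). Quoting another form of Taylor's theorem would therefore simplify nothing, and we compare proofs with this step written out.

Our first contribution is a proof of the gap theorem whose only existence principle is that a continuous real function on a compact interval has a maximum. The rest is the definition of the derivative, the product rule, and the triangle inequality.

Our second contribution concerns the other central result of~\cite{katende}, the screening-to-pruning contract (Theorem~4.10 there). Its original proof passes through three auxiliary statements, one of them a quoted oracle inequality. We give a single direct argument, which also finds the best constant.

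\subsection{Related Work}

The effect of a change of model on a solution is a standard subject of sensitivity analysis; see~\cite{jha,cangelosi} for treatments close to the present setting. Pruning by the size of a fitted term is used in current identification methods~\cite{tang}. The statements about deletion and pruning that we reprove are those of~\cite{katende}.

There are three familiar routes to Taylor's inequality for vector-valued functions. One uses the integral remainder, as in~\cite{katende}. Another selects a norming functional by the Hahn--Banach theorem and applies the scalar Lagrange remainder. The third, found in Cartan's book~\cite{cartan}, proves a mean value inequality and then applies it to a Taylor polynomial with moving base point. Our proof is closest to the third and uses the same moving base point. It borrows from the textbook proof by Rolle's theorem the choice of a constant that makes two endpoint values agree. Vector-valued estimates with an intermediate point go back at least to Aziz and Diaz~\cite{aziz} and, for Taylor's theorem, to Diaz and V\'yborn\'y~\cite{diaz}. We claim no priority for such estimates or for applying Rolle's device to a norm.

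Restricted-eigenvalue analysis of the Lasso is due to Bickel, Ritov and Tsybakov~\cite{brt}. The first-order inequality~\eqref{eq:first-order} below is also known. It comes from the method of Koltchinskii, Lounici and Tsybakov~\cite{klt}; see~\cite[Section~1.3]{geer}. We rederive it, and then complete a square in each coordinate where the usual proof applies the Cauchy--Schwarz inequality.

\section{Operator Deletion Models}

Let \(V\) and \(Y\) be real normed spaces. Given maps \(\mathcal F,\mathcal T_1,\dots,\mathcal T_m:V\to Y\), write
\[
\mathcal R(w;a)=\mathcal F(w)-\sum_{k=1}^m a_k\mathcal T_k[w],
\qquad w\in V,\quad a\in\mathbb R^m .
\]
Fix a state \(u\) and coefficients \(\alpha\) with \(\mathcal R(u;\alpha)=0\). For an index \(j\), put
\[
g_j=\alpha_j\mathcal T_j[u],\qquad C_j=\|g_j\|_Y .
\]
In the terminology of~\cite{katende}, \(C_j\) is the residual contribution of the \(j\)-th term. A deletion branch is a map \(u_j:[0,1]\to V\) such that
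\begin{equation}
\label{eq:branch}
\mathcal R\bigl(u_j(\rho);\alpha-\rho\alpha_je_j\bigr)=0,
\qquad u_j(0)=u .
\end{equation}
The counterfactual response is \(\|u_j(\rho)-u\|_V\). Derivatives at endpoints of intervals are one-sided.

\section{Operator Relevance from a Single Maximum}

\subsection{The gap theorem}

\begin{assn}[Twice differentiable branch]
\label{ass:branch}
The deletion branch \(u_j\) is twice differentiable on \([0,1]\). The map \(\mathcal R(\cdot;\alpha)\) has a bijective Fr\'echet derivative \(L_u:V\to Y\) at \(u\), and \(\mathcal T_j\) is continuous at \(u\).
\end{assn}

This follows from~\cite[Assumption~3.1]{katende}, which requires Banach spaces, a \(C^2\) branch, a residual of class \(C^2\) near \((u,\alpha)\), and an isomorphism \(L_u\). Indeed, under those hypotheses
\(\mathcal T_j[w]=h^{-1}\bigl(\mathcal R(w;\alpha)-\mathcal R(w;\alpha+he_j)\bigr)\)
is continuous at \(u\), as one sees by fixing a small \(h\ne0\).

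\begin{thm}[Residual--counterfactual gap]
\label{thm:gap}
Let Assumption~\ref{ass:branch} hold. Then
\begin{equation}
\label{eq:velocity}
u_j'(0)=-L_u^{-1}g_j .
\end{equation}
If \(M_j=\sup_{t\in[0,1]}\|u_j''(t)\|_V\) is finite, then for all \(\rho\in[0,1]\),
\begin{equation}
\label{eq:gap}
\Bigl|\,\|u_j(\rho)-u\|_V-\rho\|L_u^{-1}g_j\|_V\Bigr|
\le
\bigl\|u_j(\rho)-u+\rho L_u^{-1}g_j\bigr\|_V
\le
\frac{\rho^2M_j}{2}.
\end{equation}
\end{thm}

\begin{proof}
Since \(\mathcal R\) is affine in the coefficients, \eqref{eq:branch} can be written, for \(\rho>0\), as
\[
\frac{\mathcal R(u_j(\rho);\alpha)-\mathcal R(u;\alpha)}{\rho}
=-\alpha_j\mathcal T_j[u_j(\rho)] .
\]
As \(\rho\downarrow0\) we have \(u_j(\rho)=u+\rho u_j'(0)+o(\rho)\), so the limit is \(L_uu_j'(0)=-g_j\). This is~\eqref{eq:velocity}.

The first inequality in~\eqref{eq:gap} is the triangle inequality. The second is trivial at \(\rho=0\), so fix \(\rho>0\) and set
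\[
E(t)=u_j(\rho)-u_j(t)-(\rho-t)u_j'(t),
\qquad
K=\frac{\|E(0)\|_V}{\rho^2}.
\]
Then \(E'(t)=-(\rho-t)u_j''(t)\), and we must show that \(2K\le M_j\). The continuous function
\[
t\longmapsto\|E(t)\|_V-K(\rho-t)^2
\]
vanishes at both ends of \([0,\rho]\), so it attains its maximum over that interval at some \(t<\rho\). Comparing its values at \(t\) and \(t+h\), for \(0<h\le\rho-t\), gives
\[
Kh\bigl(2(\rho-t)-h\bigr)
\le\|E(t)\|_V-\|E(t+h)\|_V
\le\|E(t+h)-E(t)\|_V .
\]
Divide by \(h(\rho-t)\) and let \(h\downarrow0\). We obtain \(2K\le\|u_j''(t)\|_V\le M_j\).
\end{proof}

\begin{rem}[Other decision norms]
The proof of~\eqref{eq:gap} works for any continuous seminorm on \(V\), with \(M_j\) measured in that seminorm. For example, one can linearize in a Sobolev space and measure the response in \(L^2\).
\end{rem}

\subsection{Content and sharpness of the estimate}

The statement in~\cite{katende} ends with the qualitative assertion that \(C_j\) and the response can fail to be comparable when \(L_u^{-1}\) is uncontrolled. The following example establishes it.

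\begin{prop}[Equal contributions, unequal responses]
For every \(N\ge1\) there is a linear model with \(C_1=C_2=1\) whose two responses are \(\rho N\) and \(\rho/N\).
\end{prop}

\begin{proof}
On Euclidean \(\mathbb R^2\), take \(\mathcal R(w;a)=(w_1/N-a_1,\;Nw_2-a_2)\) and \(\alpha=(1,1)\). Then \(g_j=e_j\), \(u_1(\rho)-u=-\rho Ne_1\), and \(u_2(\rho)-u=-\rho e_2/N\).
\end{proof}

\begin{prop}[Taylor's inequality is a special case]
\label{prop:taylor}
For every \(f\in C^2(\mathbb R)\) there is a model satisfying the hypotheses of~\cite[Theorem~3.2]{katende} for which \(M_1=\max_{[0,1]}|f''|\) and
\[
\|u_1(\rho)-u\|_V-\rho\|L_u^{-1}g_1\|_V=f(\rho)-f(0)-\rho f'(0),
\qquad 0\le\rho\le1 .
\]
In particular, \(f(x)=\pm x^2\) shows that the constant \(1/2\) in~\eqref{eq:gap} is attained with either sign of the gap.
\end{prop}

\begin{proof}
Let \(p(x)=f(x)-f(0)+Nx\) with \(N=\max_{[0,1]}|f'|\), so that \(p\) and \(p'\) are nonnegative on \([0,1]\). Give \(V=Y=\mathbb R^2\) the \(\ell^1\) norm, and take
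\[
\mathcal R\bigl((x,y);a\bigr)=\bigl(x-1+a,\;y-p(x)\bigr),
\qquad \alpha=1,\quad u=(0,0).
\]
Here \(g_1=(-1,0)\), \(u_1(\rho)=(\rho,p(\rho))\), and \(L_u(x,y)=(x,y-p'(0)x)\). Hence \(u_1''=(0,f'')\) and \(L_u^{-1}g_1=-(1,p'(0))\). The gap equals \(p(\rho)-\rho p'(0)=f(\rho)-f(0)-\rho f'(0)\).
\end{proof}

\section{Sparse Screening and Pruning by Completing a Square}

\subsection{Regression setting}

Let \(y=A\beta^\star+\xi\) with \(A\in\mathbb R^{n\times m}\), and let \(S=\operatorname{supp}\beta^\star\) have \(s\ge1\) elements. For \(\lambda>0\), let \(\hat\beta\) be any minimizer of
\[
J(\beta)=\frac1{2n}\|A\beta-y\|_2^2+\lambda\|\beta\|_1 .
\]
Given exact deletion scores \(\delta_j\), estimates \(\widehat\delta_j\), and thresholds \(\tau\ge0\) and \(\varepsilon>0\), define
\[
S_{\cf}^\star=\{j:\delta_j\ge\varepsilon\},\qquad
\widehat S_\tau=\{j:|\hat\beta_j|>\tau\},\qquad
\widehat S_{\cf}=\{j\in\widehat S_\tau:\widehat\delta_j\ge\varepsilon\}.
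\]
The contract in~\cite{katende} inherits the following two conditions from Theorem~4.3 of that paper. The column normalization imposed there will not be needed.

\begin{assn}[Noise level and restricted eigenvalue]
\label{ass:design}
We have \(\|A^\top\xi/n\|_\infty\le\lambda/2\), and for some \(\kappa>0\),
\[
\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1
\quad\Longrightarrow\quad
\frac1n\|A\Delta\|_2^2\ge\kappa\|\Delta\|_2^2 .
\]
\end{assn}

\subsection{The contract}

\begin{thm}[Screening-to-pruning contract with sharp margin]
\label{thm:contract}
Let Assumption~\ref{ass:design} hold, let \(S_{\cf}^\star\subseteq S\), and suppose that
\[
\min_{j\in S}|\beta_j^\star|>\tau+b_s,
\qquad
b_s=\frac{3\lambda(1+\sqrt s)}{4\kappa}.
\]
Then \(S_{\cf}^\star\subseteq S\subseteq\widehat S_\tau\). If also
\(|\widehat\delta_j-\delta_j|\le\eta<|\delta_j-\varepsilon|\)
for all \(j\in\widehat S_\tau\), then \(\widehat S_{\cf}=S_{\cf}^\star\).
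\end{thm}

\begin{proof}
Put \(\Delta=\hat\beta-\beta^\star\). For \(0<h<1\), the triangle inequality gives
\[
\|\hat\beta-h\Delta\|_1-\|\hat\beta\|_1
\le h\bigl(\|\beta^\star\|_1-\|\hat\beta\|_1\bigr)
\le h\bigl(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\bigr).
\]
Insert this in \(J(\hat\beta)\le J(\hat\beta-h\Delta)\), expand the square using \(A\hat\beta-y=A\Delta-\xi\), divide by \(h\), and let \(h\downarrow0\). With the noise bound, this yields
\begin{equation}
\label{eq:first-order}
\frac1n\|A\Delta\|_2^2
\le\frac1n\xi^\top A\Delta+\lambda\bigl(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\bigr)
\le\frac\lambda2\bigl(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\bigr).
\end{equation}
The right side is therefore nonnegative, so Assumption~\ref{ass:design} gives \(\kappa\|\Delta_S\|_2^2\le\frac32\lambda\|\Delta_S\|_1\). With \(c=3\lambda/(4\kappa)\), this reads
\[
\sum_{k\in S}\bigl(|\Delta_k|-c\bigr)^2\le sc^2 .
\]
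Each \(j\in S\) thus has \(|\Delta_j|\le c(1+\sqrt s)=b_s\), and hence \(|\hat\beta_j|>\tau\).

Under the last hypothesis, \(\widehat\delta_j-\varepsilon\) and \(\delta_j-\varepsilon\) have the same sign for \(j\in\widehat S_\tau\). Consequently \(\widehat S_{\cf}=\widehat S_\tau\cap S_{\cf}^\star=S_{\cf}^\star\).
\end{proof}

\begin{rem}[Size of the margin]
The margin in~\cite{katende} is \(B_s=4\lambda\sqrt s/\kappa\). Since \(b_s\le\frac38B_s\), Theorem~\ref{thm:contract} contains the original contract. Appendix~\ref{app:sharp} shows that, for \(s\ge5\), the inclusion \(S\subseteq\widehat S_\tau\) can fail if \(b_s\) is multiplied by any fixed factor less than one.
\end{rem}

\section{Comparison with Existing Proofs}

\subsection{Discussion}

Table~\ref{tab:routes} lists what each route to~\eqref{eq:gap} needs beyond the rules of differentiation and the triangle inequality.

\begin{table}[ht]
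\centering
\caption{Results needed to reach the gap estimate.}
\label{tab:routes}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{4.2cm}p{10.4cm}}
\toprule
\textbf{Route} & \textbf{Prerequisites}\\
\midrule
Integral remainder~\cite{katende}
& The Banach-valued integral and its norm bound, the fundamental theorem of calculus for that integral, and integration by parts.\\
Norming functional
& The Hahn--Banach theorem, the extreme value theorem, Rolle's theorem, and the Lagrange remainder.\\
Mean value inequality~\cite{cartan}
& The vector mean value inequality, proved by adding an \(\epsilon\)-slack, excluding a first point of failure, and removing the slack.\\
Theorem~\ref{thm:gap}
& The extreme value theorem on one interval.\\
\bottomrule
\end{tabular}
\end{table}

Rolle's theorem cannot be applied to our auxiliary function, because a norm need not be differentiable. The proof shows that a vanishing derivative is more than one needs. A step to the right of a maximum already gives an inequality, and the triangle inequality transfers it from \(\|E\|_V\) to the differentiable map \(E\). Since the step is one-sided, a maximum at \(t=0\) is not a separate case. Since \(K\) is defined by an equality, no slack parameter is needed.

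\subsubsection{Limitations}

The simplification concerns the complete argument. A reader who takes Taylor's formula in Banach spaces as given will find the proof in~\cite{katende} as short as ours. The saving is largest against the first two routes in Table~\ref{tab:routes}. Against the third it is modest, and consists in replacing the mean value inequality and its proof by one comparison of function values.

Like the original theorem, Theorem~\ref{thm:gap} assumes that the branch exists on all of \([0,1]\) and gives no means of computing \(M_j\). The optimality of \(b_s\) is a worst-case statement, approached by ill-conditioned designs.

\section{Conclusion}

The residual--counterfactual gap theorem follows at full strength from a limit in the deleted equation and a one-sided comparison at a maximum. The argument is valid in any normed space and for any twice differentiable branch. A one-sided comparison at the Lasso minimum, followed by completing a square, gives the screening-to-pruning contract with a smaller coefficient margin.

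\appendix

\section{Worked Example: Optimality of the Screening Margin}
\label{app:sharp}

Fix \(s\ge5\), \(\lambda>0\), \(\tau\ge0\), and \(0<\theta<1\). We construct a regression with \(n=m=s\) and \(\|A_{\cdot j}\|_2^2/n=1\) that satisfies Assumption~\ref{ass:design} and \(\min_j|\beta_j^\star|>\tau+\theta b_s\), but in which screening loses an active term.

\subsection{The design}

Since
\[
r=\frac{2}{(s-2)(\sqrt s-1)}\in(0,1),
\]
there are linearly independent unit vectors \(x_2,\dots,x_s\) with all pairwise inner products equal to \(r\). Their sum has squared length \((s-1)(1+(s-2)r)=(1+\sqrt s)^2\). Thus \(x_1=-(x_2+\dots+x_s)/(1+\sqrt s)\) is a unit vector too. The Gram matrix \(G\) of \(x_1,\dots,x_s\) has unit diagonal, and its kernel is spanned by
\[
v=(1+\sqrt s,1,\dots,1)^\top .
\]
For \(0<\kappa<1\), set \(\Sigma=\kappa I+(1-\kappa)G\) and \(A=\sqrt n\,\Sigma^{1/2}\). The columns of \(A\) are normalized, and \(\Sigma\succeq\kappa I\). As \(A\) is invertible, we may choose \(\xi\) with \(A^\top\xi/n=-\frac\lambda2\mathbf 1\). Assumption~\ref{ass:design} then holds.

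\subsection{The missed term}

Let \(d=\frac32\lambda\Sigma^{-1}\mathbf 1\). As \(\kappa\downarrow0\), the matrix \(\kappa\Sigma^{-1}\) tends to the orthogonal projection onto \(\mathbb Rv\). Because \(v^\top\mathbf 1=s+\sqrt s=\frac12\|v\|_2^2\), it follows that \(\kappa d\to\frac34\lambda v\). Fix \(\kappa\) so small that all entries of \(d\) are positive and \(d_1>\theta b_s\). Define
\[
\hat\beta=(\tau,\tau+b_s,\dots,\tau+b_s)^\top,
\qquad
\beta^\star=\hat\beta+d,
\qquad
y=A\beta^\star+\xi .
\]
Every entry of \(\beta^\star\) exceeds \(\tau+\theta b_s\). The gradient of the quadratic part of \(J\) at \(\hat\beta\) is
\[
-\Sigma d-\frac1nA^\top\xi=-\lambda\mathbf 1,
\]
and \(\mathbf 1\) is a subgradient of \(\|\cdot\|_1\) at the nonnegative vector \(\hat\beta\). Hence \(\hat\beta\) is the unique minimizer of the strictly convex function \(J\). Its first entry equals \(\tau\), so \(1\in S\setminus\widehat S_\tau\).

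\end{document}
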